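# The Capacity of Unsupervised Prompt Selection with Pseudo-labeled Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt can be selected without human labels by predicting each input from pseudo-labeled demonstrations and keeping the prompt that agrees best with the pseudo-labels. Each pseudo-label then serves both as a demonstration and as a target, and existing guarantees deteriorate as the number $K$ of demonstrations grows. In this paper, we determine how many prompts can be compared safely when $K$ and the neighborhoods are arbitrary. In the binary model of Zhang et al. (2024) with $n$ inputs and $d$ prompts, the worst-case regret vanishes *if and only if* $\log d=o(\sqrt n\log n)$. Beyond this scale, selection can be less accurate than the initial pseudo-labels even though an almost perfect prompt is available. If a demonstration may count up to $\ell-1$ times, the scale becomes $n^{1/\ell}\log n$. The main tool is a one-sided large deviation bound for leave-one-out majority votes that is uniform in $K$. It also shows that the maximum number of strictly stable majority colorings of an $n$-vertex graph is $2^{n-\Theta(\sqrt n\log n)}$.

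## 1. Introduction

Large language models can be adapted to a task using only their own answers. *Unsupervised few-shot prompt learning* (UFPL; Zhang et al., 2024) does this by showing the model the pseudo-labeled neighbors of each input and favoring prompts whose predictions match the pseudo-labels.

Zhang et al. analyze one such update in a binary model, where the in-context learner takes a majority vote over $K$ demonstrations. With $n$ inputs, $d$ prompts and a batch of size $b$, they bound the cost of selection by a multiple of $\sqrt{d(1/b+(K+1)/n)}$. The term $K/n$ accounts for the reuse of pseudo-labels. It makes the bound uninformative when a long context holds a constant fraction of the dataset.

It is not clear that any strong guarantee survives in this regime. Suppose that every input votes over all the others. With probability of order $n^{-1/2}$ the votes are balanced, and *every* prediction disagrees with its pseudo-label. The agreement score therefore has no exponential concentration that is uniform in $K$. However, this error is pessimistic. A search over many prompts is misled by optimistic errors, and these may be much rarer.

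In this paper, we find the order of their worst-case exponent. Our results are as follows.

- **Tail bound.** For every neighborhood system, the agreement score is optimistic by a fixed amount with probability at most $\exp(-c\sqrt n\log n)$ (Theorem 1).
- **Capacity.** With a full batch, the worst-case regret tends to zero exactly when $\log d=o(\sqrt n\log n)$ (Theorem 2). The matching instances use only $K=O(n^{3/4})$ nearest neighbors.
- **Repeated demonstrations.** With weights in $\{0,\dots,\ell-1\}$, both statements hold with $n^{1/\ell}$ in place of $\sqrt n$. Allowing a demonstration to count twice already lowers the scale to $n^{1/3}\log n$.

The proof shows that if the optimistic event were likelier, the demonstration matrix would be close to a positive diagonal matrix plus a matrix of very low rank. A matrix with zero diagonal and few nonnegative values cannot have this form.

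## 2. Related Work

**Prompt selection without labels.** Liao et al. (2022) rank prompts by agreement with pseudo-labels. Zhang et al. (2024) include pseudo-labeled demonstrations in this comparison. Their Proposition 1 is the closest earlier result, and it gives vanishing regret when $d=o(\min\{b,n/K\})$. We use their model and their selection rule.

**Leave-one-out estimates.** Rogers and Wagner (1978) bound the mean squared error of the leave-one-out estimate for $K$-local rules by $O(K/n)$. Exponential bounds for nearest neighbor rules, depending on $K$ and the dimension, appear in Devroye and Wagner (1979) and Celisse and Mary-Huard (2018). Du et al. (2026) study cross-validation with selection for arbitrary learners.

In our setting, a standard coloring argument in the style of Janson (2004) splits the inputs into $2K+1$ independent sets and gives the tail $\exp(-\Omega(n/K))$ for fixed deviations. That bound is preferable for small $K$. Ours is stronger once $K\gg\sqrt n/\log n$, and it does not deteriorate further.

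**Stable colorings.** Zehmakan (2023) counts the stable colorings of majority dynamics on cycles and asks what governs their number in general. Benjamini et al. (2025) note that some graphs have exponentially many. Aracena et al. (2017) bound the number of fixed points of monotone networks through their cycle structure. We are not aware of an earlier determination of the extremal order for strict majority.

**Anti-concentration and rank.** Lemma 1 is a variant of the inequalities of Halász (1977) and Ferber et al. (2018). It uses their block decomposition, together with the Brascamp–Lieb argument of Rudelson and Vershynin (2015). Lemma 3 is an integer analogue of the leverage reduction of Cohen et al. (2015).

The exponent $1/\ell$ comes from the polynomial method behind the absolute bound (Delsarte et al., 1977). In particular, Bell and Rowlinson (2003) show that if a graph has an eigenvalue other than $0$ and $-1$ whose eigenspace has codimension $m>2$, then it has at most $m(m+1)/2$ vertices. We need an approximate version of this obstruction, derived from information about signs alone.

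## 3. Our Approach

In this section, we define the model, prove four lemmas on low-rank structure, and derive the upper bounds.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sgn}(0)=1$. Unmarked vector norms are Euclidean, and $x|_T$ is the restriction of $x$ to the coordinates in $T$. The *leverage* of coordinate $j$ in a subspace $U$ is the $j$-th diagonal entry of the orthogonal projection onto $U$. It equals $\max\{x(j)^2:x\in U,\ \|x\|\le1\}$, and the leverages sum to $\dim U$.

Fix an integer $\ell\ge2$. A *demonstration matrix* is a matrix $W\in\{0,\dots,\ell-1\}^{n\times n}$ with zero diagonal. Its rows are denoted by $w_i$.

**Example 1.** There are $n$ inputs with fixed labels $y_i\in\{\pm1\}$. The pseudo-labels are $\tilde y_i=\varepsilon_iy_i$, where the signs $\varepsilon_i$ are independent and equal $1$ with a fixed probability $p\in(1/2,1)$. Put $\beta=2p-1$. Let $W$ be a demonstration matrix with row sums $K$, and let $\mathcal A\subseteq\{\pm1\}^n$ be a fixed family of at most $d$ prompts. Prompt $a$ predicts

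$$
h_a(i)=a_i\operatorname{sgn}\Big(\sum_j w_{ij}a_j\tilde y_j+\tfrac12\kappa_{a,i}\Big),
$$

where independent fair signs $\kappa_{a,i}$ break ties. The learner draws $b$ inputs uniformly without replacement and selects a prompt $\hat a$ with the most agreements $h_a(i)=\tilde y_i$ on this batch. Let $\operatorname{Acc}(a)$ be the fraction of inputs with $h_a(i)=y_i$. The *regret* is

$$
\max_{a\in\mathcal A}\mathbb E\operatorname{Acc}(a)-\mathbb E\operatorname{Acc}(\hat a).
$$

For $\ell=2$, this is the model of Zhang et al. (2024). They also assume that some prompt $a_\star$ equals $y$ up to a sign on each neighborhood. Our upper bounds do not need this assumption, and our lower bounds satisfy it with $a_\star=y$.

In the rest of this section, $z\in\{\pm1\}^n$ has independent coordinates with $\nu\le\mathbb P(z_j=1)\le1-\nu$, for some $\nu\in(0,1/2]$. Besides Hoeffding's inequality, we use two standard inequalities.

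- *Brascamp–Lieb, in Gaussian form* (Ball, 1989). Suppose that unit vectors $\omega_j$ and numbers $\gamma_j>0$ satisfy $\sum_j\gamma_j\omega_j\omega_j^\top=I$. Let $g$ be a standard Gaussian vector and $g_0\sim N(0,1)$. Then $\mathbb E\prod_jF_j(\omega_j\cdot g)^{\gamma_j}\le\prod_j(\mathbb EF_j(g_0))^{\gamma_j}$ for all measurable $F_j\ge0$.
- *Matrix Chernoff* (Tropp, 2012). Suppose that independent positive semidefinite $N\times N$ matrices have norm at most $\tau$ and expectations summing to $\rho I$. Then their sum is at least $\rho I/2$, except with probability at most $Ne^{-\rho/(8\tau)}$.

### 3.2 Low-rank Structure from Small Margins

In this part, we show that vectors whose inner products with $z$ are often simultaneously small lie near a subspace of low dimension, apart from a few coordinates each.

For an integer $k\ge1$, let $T$ contain each coordinate independently with probability $1/k$. A vector $x$ is *$k$-close* to a subspace $U$ if

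$$
\mathbb P\big(\operatorname{dist}(x|_T,U|_T)\le1\big)\ge\tfrac12 .
$$

Closeness is preserved by enlarging $U$ and by deleting coordinates. A family of vectors is *$k$-spread* if no member is $k$-close to the span of the others. Every subfamily of a $k$-spread family is $k$-spread.

**Lemma 1.** *If $x_1,\dots,x_m$ are $k$-spread, then for every $\theta\in\mathbb R^m$,*

$$
\mathbb P\big(|x_i\cdot z-\theta_i|\le1\text{ for all }i\big)\le\big(3(\nu k)^{-1/8}\big)^m .
$$

**Proof.** We may assume $\nu k\ge16$. Assign the coordinates independently and uniformly to classes $T_1,\dots,T_k$. Let $m_h$ count the vectors whose restriction to $T_h$ has distance greater than one from the span of the other restrictions. The mean of $\sum_hm_h$ is at least $km/2$. Fix a partition for which the sum is at least this large.

Let $A$ have rows $x_i$. The characteristic function $\chi_j$ of $z_j$ satisfies $|\chi_j(x)|\le\exp(-\nu\sin^2x)$. The Gaussian Fourier formula and Hölder's inequality bound the probability in the statement by

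$$
e^{m/2}\,\mathbb Ee^{-\|Az-\theta\|^2/2}
\le e^{m/2}\prod_{h=1}^k\Big(\mathbb E_g\prod_{j\in T_h}\big|\chi_j\big((A^\top g)_j\big)\big|^k\Big)^{1/k}. \tag{1}
$$

Fix $h$, and let $B$ consist of the $m_h$ counted rows restricted to $T_h$. Each diagonal entry of $(BB^\top)^{-1}$ is the inverse squared distance from one row of $B$ to the span of the others, so it is at most one. Hence at least $m_h/2$ eigenvalues of $BB^\top$ are at least $1/2$.

The covariance of $(A^\top g)|_{T_h}$ dominates $B^\top B$. It therefore dominates $\Pi/2$ for an orthogonal projection $\Pi$ of rank at least $m_h/2$. In distribution, we can write $(A^\top g)|_{T_h}=\zeta+\Pi g'/\sqrt2$, with $g'$ standard Gaussian and independent of $\zeta$.

Condition on $\zeta$, put $\gamma_j=\Pi_{jj}$, and discard the factors with $\gamma_j=0$. Apply the Brascamp–Lieb inequality on the range of $\Pi$, taking the normalized columns of $\Pi$ as the $\omega_j$. The inner expectation in (1) is then at most

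$$
\prod_j\Big(\mathbb E\exp\Big[-\frac{\nu k}{\gamma_j}\sin^2\big(\zeta_j+\sqrt{\gamma_j/2}\,g_0\big)\Big]\Big)^{\gamma_j}.
$$

A normal variable with standard deviation $\sigma\le1$, reduced modulo $\pi$, has density at most $1/(\sigma\sqrt{2\pi})+1/\pi\le1/\sigma$. Also, $\int_{-\pi/2}^{\pi/2}e^{-\Lambda\sin^2x}dx\le\pi^{3/2}/(2\sqrt\Lambda)$. Each expectation in the last display is thus at most $4/\sqrt{\nu k}\le1$. Since $\sum_j\gamma_j\ge m_h/2$, the right side of (1) is at most $e^{m/2}(4/\sqrt{\nu k})^{m/4}$, which implies the claim. ∎

**Lemma 2.** *Let $1/\alpha$ be a positive integer. If a finite family has no $k$-spread subfamily of size $H$, then all but an $\alpha$ fraction of its members are $k$-close to one subspace spanned by at most $H/\alpha$ members.*

**Proof.** Draw $H/\alpha+1$ members independently and uniformly. The draws that are not $k$-close to the span of the other draws are distinct and form a $k$-spread family. There are fewer than $H$ of them. By symmetry, the last draw is among them with probability less than $\alpha$. Fix the first $H/\alpha$ draws so that the conditional probability is at most $\alpha$. ∎

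**Lemma 3.** *Let $V$ be spanned by at most $m$ rows of a demonstration matrix, and let $0<\tau<1$. There is a set $\Omega\subseteq[n]$ with $n-|\Omega|\le m+m\log(\ell^2n)/\tau$ such that all leverages in $V|_\Omega$ are at most $\tau$.*

**Proof.** Start with $\Omega=[n]$, and repeatedly delete a coordinate whose current leverage $\lambda$ exceeds $\tau$. Let $\Gamma$ be the squared covolume of the lattice $V|_\Omega\cap\mathbb Z^\Omega$, with $\Gamma=1$ for the zero lattice. It is always a positive integer. Initially it is at most $(\ell^2n)^m$, by Hadamard's inequality.

If $\lambda<1$, the deletion is injective on $V|_\Omega$ and multiplies squared volumes by $1-\lambda$. The old lattice maps onto a full-rank sublattice of the new one, so $\Gamma$ is multiplied by at most $e^{-\tau}$. If $\lambda=1$, the corresponding coordinate vector belongs to the lattice and splits off orthogonally. Then $\Gamma$ is unchanged and the dimension falls by one. The two cases occur at most $m\log(\ell^2n)/\tau$ and $m$ times, respectively. ∎

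**Lemma 4.** *Let $U\subseteq\mathbb R^N$ have leverages at most $\tau$, where $Ne^{-1/(16k\tau)}\le1/4$. If $x$ is $k$-close to $U$, then there are $v\in U$ and a set $Q$ with $|Q|\le10k$ and $\|(x-v)|_{Q^c}\|\le16k$.*

**Proof.** Let $T_1,T_2$ be independent random sets of density $1/(2k)$. Their union has density at most $1/k$. Thus, with probability at least $1/2$, some $v'\in U$ satisfies $\|(x-v')|_{T_1\cup T_2}\|\le1$. By the matrix Chernoff bound, with probability at least $3/4$,

$$
\|u\|\le2\sqrt k\,\|u|_{T_1}\|\qquad\text{for all }u\in U .
$$

Fix $T_1$ so that this inequality holds and $v'$ exists with conditional probability at least $1/4$. Choose $v\in U$, depending only on $T_1$, with $\|(x-v)|_{T_1}\|\le1$. Whenever $v'$ exists, we have $\|v-v'\|\le4\sqrt k$, and hence $\|(x-v)|_{T_2}\|\le5\sqrt k$.

Put $\eta_j=\min\{1,(x(j)-v(j))^2/(25k)\}$. Then

$$
\frac1{4e}\le\mathbb E\exp\Big(-\sum_{j\in T_2}\eta_j\Big)\le\exp\Big(-\frac1{4k}\sum_j\eta_j\Big),
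$$

so $\sum_j\eta_j\le10k$. The set $Q=\{j:\eta_j=1\}$ has both required properties. ∎

### 3.3 Theoretical Analysis

In this part, we prove the tail bound and apply it to Example 1. Write $\xi_i=z_i-\mathbb Ez_i$.

**Theorem 1.** *For every $\ell\ge2$, $\nu\in(0,1/2]$ and $t\in(0,1]$, there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, all demonstration matrices $W$ and all $\theta\in\mathbb R^n$, the variable*

$$
\Delta=\frac1n\sum_{i=1}^n\xi_i\operatorname{sgn}(w_i\cdot z-\theta_i)
$$

*satisfies*

$$
\mathbb P(\Delta\ge t)\le\exp\big(-c\,n^{1/\ell}\log n\big).
$$

**Proof.** Put $\alpha=1/\lceil20/t\rceil$ and $r=cn^{1/\ell}\log n$, where $c\le1$ is chosen in Step 2. Constants $C$ depend only on $\ell,\nu,t$, and not on $c$. We take $n$ large in terms of $\ell,\nu,t,c$.

Suppose that $\mathbb P(\Delta\ge t)>e^{-r}$, and let $\mu$ be the law of $z$ conditioned on this event. The integer $w_i\cdot z$ has a fixed parity. Without changing any sign, we may therefore move $\theta_i$ so that $Y_i=w_i\cdot z-\theta_i$ is always an odd integer. Let $s_i$ be the smallest positive integer with $\mu(|Y_i|\le s_i)\ge\alpha$. Then

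$$
\mu(|Y_i|<s_i)<\alpha\le\mu(|Y_i|\le s_i). \tag{2}
$$

*Step 1: two approximations of each row.* Let $m\ge1$ be an integer. Take any $m/\alpha$ indices, and let $Z$ count those with $|Y_i|\le s_i$. Since $\binom Zm\ge Z-m+1$, (2) gives $\mathbb E_\mu\binom Zm\ge1$. There are at most $(e/\alpha)^m$ subsets of size $m$, so one such subset $I$ satisfies

$$
\mathbb P\big(|Y_i|\le s_i\text{ for all }i\in I\big)\ge e^{-r}(\alpha/e)^m. \tag{3}
$$

Let $S=\lceil n^{1/100}\rceil$, and let $k_0$ be the least positive integer with $3(\nu k_0)^{-1/8}\le\alpha e^{-3}$. Consider three families.

| Family | Vectors | $k$ | $m$ |
|---|---|---|---|
| 0 | $w_i/s_i$, for all $i$ | $k_0$ | $\lceil r\rceil$ |
| 1 | $w_i/s_i$, for $s_i\ge S$ | $S$ | $\lceil1000r/\log n\rceil$ |
| 2 | $S^{16}w_i$, for $s_i<S$ | $S^{16}$ | $\lceil1000r/\log n\rceil$ |

None of them has a $k$-spread subfamily of size $m/\alpha$. Otherwise Lemma 1 would apply to the set $I$ in (3), with the following consequences.

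- In family 0, the left side of (3) would be at most $e^{-2m}(\alpha/e)^m$, which is smaller than the right side.
- In family 1, the left side would be at most $(Cn^{-1/800})^m$. The right side is at least $(n^{-1/1000}\alpha/e)^m$, which is larger for large $n$.
- In family 2, each $Y_i$ has at most $S$ admissible values. A union bound over them bounds the left side by $(S\cdot CS^{-2})^m$, and the same comparison applies.

Lemma 2 now gives subspaces $V_0,V_1,V_2$, spanned by $O(\sqrt n\log n)$ rows in total. The subspace $V'=V_1+V_2$ satisfies the stronger bound

$$
\dim V'+1\le3000\,c\,n^{1/\ell}/\alpha^2. \tag{4}
$$

Apply Lemma 3 to $V=V_0+V'$ with $\tau=n^{-1/3}$. It deletes $O(n^{5/6}\log^2n)$ coordinates and leaves a set $\Omega$. Each index belongs to two of the families. Let $G_0$ consist of the indices in $\Omega$ whose two vectors are both close to their respective subspaces. Then $|G_0|\ge(1-3\alpha)n$.

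Restrict all vectors to $\Omega$ until the end of Step 2. Subspaces of $V|_\Omega$ have leverages at most $\tau$, and $S^{16}\tau=O(n^{-1/6})$, so Lemma 4 applies to all three families. For $i\in G_0$, it gives decompositions

$$
w_i=v_i+u_i=v_i'+u_i',\qquad v_i\in V_0|_\Omega,\quad v_i'\in V'|_\Omega,
$$

and sets $Q_i,Q_i'\subseteq\Omega$ such that

$$
\begin{aligned}
|Q_i|&\le10k_0,&\|u_i|_{\Omega\setminus Q_i}\|&\le16k_0s_i,\\
|Q_i'|&\le10S^{16},&\|u_i'|_{\Omega\setminus Q_i'}\|&\le16s_i\min\{s_i,S\}.
\end{aligned} \tag{5}
$$

The first decomposition has error $O(s_i)$ outside a bounded set, while the second has the smaller dimension bound (4).

We compare them through $\delta_i=u_i'-u_i\in V|_\Omega$. By the leverage bound, $\|\delta_i\|_\infty\le n^{-1/6}\|\delta_i\|$. Hence $Q_i\cup Q_i'$ carries at most half of $\|\delta_i\|^2$, and (5) gives $\|\delta_i\|\le Cs_i\min\{s_i,S\}$. Consequently,

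$$
\|\delta_i\|_\infty\le Cn^{-1/6}Ss_i\le\frac{\alpha s_i}2,\qquad
\|\delta_i\|_4^2\le\|\delta_i\|_\infty\|\delta_i\|\le Cn^{-1/6}S^2s_i^2\le s_i^2 .
$$

Since $u_i'=u_i+\delta_i$, we obtain

$$
u_i'(i)\ge u_i(i)-\frac{\alpha s_i}2,\qquad
\|u_i'|_{\Omega\setminus Q_i}\|\le Cs_i^2,\qquad
\|u_i'|_{\Omega\setminus Q_i}\|_4\le Cs_i. \tag{6}
$$

*Step 2: few residuals have a large positive diagonal entry.* Let $X=\{i\in G_0:u_i(i)>\alpha s_i\}$. Define

$$
F(x)=\prod_{h=0}^{\ell-1}(h-x),\qquad M_i(j)=F(v_i'(j))\quad(j\in\Omega).
$$

The vectors $M_i$ lie in the span of the coordinatewise products of at most $\ell$ basis vectors of $V'|_\Omega$. Call this space $\mathcal P$. Its dimension is at most $(\dim V'+1)^\ell$.

Let $i\in X$. Since $w_{ii}=0$, (6) gives $v_i'(i)\le-\alpha s_i/2$, so $M_i(i)\ge(\alpha s_i/2)^\ell$. Since every $w_{ij}$ is a root of $F$,

$$
|M_i(j)|\le|u_i'(j)|\big(\ell+|u_i'(j)|\big)^{\ell-1}\le C\big(|u_i'(j)|+|u_i'(j)|^\ell\big).
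$$

Using (6), $s_i\ge1$ and $\|\cdot\|_{2\ell}\le\|\cdot\|_4$, we get $\|M_i|_{\Omega\setminus Q_i}\|\le Cs_i^\ell$.

Join each $i\in X$ to the other elements of $Q_i\cap X$. This graph has average degree at most $20k_0$, so it has an independent set $X'$ with $|X'|\ge|X|/(20k_0+1)$. For $i\in X'$, the set $X'\setminus\{i\}$ avoids $Q_i$. The vector $M_i|_{X'}$ therefore shows that $i$ has leverage at least $1/C$ in $\mathcal P|_{X'}$. Summing the leverages and using (4) gives

$$
|X|\le C(\dim V'+1)^\ell\le Cc^\ell n .
$$

Choose $c$ so that this is at most $\alpha n$. The set $G=G_0\setminus X$ then satisfies

$$
|G|\ge(1-4\alpha)n,\qquad u_i(i)/s_i\le\alpha\quad\text{for all }i\in G. \tag{7}
$$

*Step 3: the remaining rows are not optimistic.* Let $\phi(x)=\max\{-1,\min\{x,1\}\}$ and $q=\lceil n^{1/4}\rceil$. We claim that, under the original product law,

$$
\sum_{i\in G}\xi_i\,\phi(Y_i/s_i)\le8\alpha n+Cn^{23/24} \tag{8}
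$$

except with probability at most $q\exp(-n^{2/3})$.

Assign the elements of $G$ independently and uniformly to $q$ blocks. Call $i$ *crowded* if its block meets $Q_i\setminus\{i\}$. For a block $B$, let $U_B$ be the $B\times B$ matrix with entries $u_i(j)/s_i$ for $j\notin Q_i\cup\{i\}$, and zero elsewhere. By (5), the number of crowded indices plus $\sum_B\|U_B\|_F^2$ has mean at most $Cn/q$. Fix a partition for which this quantity is at most $Cn/q$.

The matrix $U_B$ has at most $\|U_B\|_F^2/\alpha^2$ singular values above $\alpha$. Let $L_B$ be the sum of that spectral part of $U_B$, the matrix $(v_i(j)/s_i)_{i,j\in B}$, and the matrix of entries $u_i(j)/s_i$ with $j\in Q_i\setminus\{i\}$. The last matrix vanishes outside the crowded rows. Thus

$$
(w_{ij}/s_i)_{i,j\in B}=L_B+\operatorname{diag}\big(u_i(i)/s_i\big)+E_B,\qquad\|E_B\|_{\mathrm{op}}\le\alpha,
$$

and the numbers $\rho_B=\operatorname{rank}L_B+1$ satisfy

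$$
\sum_B\rho_B\le q(\dim V_0+1)+Cn/q\le Cn^{3/4}\log n. \tag{9}
$$

Fix $B$ and condition on all coordinates of $z$ outside $B$. There are then fixed numbers $x_i$ such that

$$
Y_i/s_i=x_i+(L_B\,\xi|_B)_i+\frac{u_i(i)}{s_i}\xi_i+(E_B\,\xi|_B)_i\qquad(i\in B).
$$

The function $\phi$ is nondecreasing and 1-Lipschitz, and $|\xi_i|\le2$. Hence $\xi_i\phi(x+\gamma\xi_i)\le\xi_i\phi(x)+4\alpha$ for every real $x$ and every $\gamma\le\alpha$. Also, $\sum_{i\in B}|\xi_i(E_B\,\xi|_B)_i|\le4\alpha|B|$. By (7),

$$
\sum_{i\in B}\xi_i\phi(Y_i/s_i)\le8\alpha|B|+\sum_{i\in B}\xi_i\phi\big(x_i+(L_B\,\xi|_B)_i\big).
$$

Since $\phi(x)=\frac12\int_{-1}^1\operatorname{sgn}(x+\gamma)\,d\gamma$, the last sum is at most

$$
\max_v\sum_{i\in B}\xi_i\operatorname{sgn}(x_i+v(i)),
$$

where $v$ ranges over the span of the columns of $L_B$ and the all-ones vector. This space has dimension at most $\rho_B$. The standard count for affine halfspaces shows that at most $(n+1)^{\rho_B}$ sign patterns occur. By Hoeffding's inequality and a union bound, the maximum is at most

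$$
\sqrt{2|B|\big(\rho_B\log(n+1)+n^{2/3}\big)},
$$

except with probability at most $\exp(-n^{2/3})$. This bound does not depend on the conditioning. A union bound over the blocks, the Cauchy–Schwarz inequality and (9) prove (8).

*Step 4: the contradiction.* Under $\mu$, (8) fails with probability at most $qe^{r-n^{2/3}}=o(1)$. The left side of (8) is always at most $2n$, so its $\mu$-mean is at most $8\alpha n+o(n)$. By (2), replacing $\phi(Y_i/s_i)$ with $\operatorname{sgn}(Y_i)$ adds at most $2\alpha n$ to this mean. By (7), the indices outside $G$ add at most $8\alpha n$. Therefore

$$
t\le\mathbb E_\mu\Delta\le18\alpha+o(1)\le0.9\,t+o(1),
$$

which is impossible for large $n$. ∎

**Proposition 1.** *Let $t\in(0,1]$, and take $c,n_0$ from Theorem 1 with $\nu=1-p$. For $n\ge n_0$, every instance of Example 1 has regret at most*

$$
\frac1{2\beta}\Big(t+\sqrt{\frac{2\log d}{b}}+2d\exp\big(-c\,n^{1/\ell}\log n\big)\Big).
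$$

**Proof.** Define

$$
\operatorname{Agr}(a)=\frac1n\sum_i\tilde y_ih_a(i),\qquad
\operatorname{Cor}(a)=\frac1n\sum_iy_ih_a(i)=2\operatorname{Acc}(a)-1 .
$$

Given the tie breaks, $\Delta_a=\operatorname{Agr}(a)-\beta\operatorname{Cor}(a)$ is the variable in Theorem 1 with $z_j=a_j\tilde y_j$. Since $\Delta_a\le2$, a union bound gives

$$
\mathbb E\max_a\Delta_a\le t+2d\exp(-cn^{1/\ell}\log n).
$$

Moreover, $\mathbb E\Delta_a=0$ for each fixed $a$, because $h_a(i)$ is independent of $\tilde y_i$.

Let $\widehat{\operatorname{Agr}}(a)$ be the batch average of $\tilde y_ih_a(i)$. Hoeffding's moment generating function bound for sampling without replacement gives $\mathbb E\max_a(\widehat{\operatorname{Agr}}(a)-\operatorname{Agr}(a))\le\sqrt{2\log d/b}$. For every fixed $a$, it follows that

$$
\beta\,\mathbb E\operatorname{Cor}(a)=\mathbb E\widehat{\operatorname{Agr}}(a)\le\mathbb E\widehat{\operatorname{Agr}}(\hat a)
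\le\beta\,\mathbb E\operatorname{Cor}(\hat a)+\mathbb E\max_{a'}\Delta_{a'}+\sqrt{\frac{2\log d}b}.
$$

Rearranging completes the proof. ∎

**Remark 1.** Only upper tails enter this argument, because the comparison prompt is handled through its mean. In the setting of Zhang et al. (2024), let $q_K$ be the accuracy of a majority of $K$ independent pseudo-labels. Proposition 1 gives $\mathbb E\operatorname{Acc}(\hat a)\ge q_K-o(1)$ whenever $\log d=o(\min\{b,\sqrt n\log n\})$, uniformly over $1\le K\le n-1$ and all neighborhoods.

## 4. Matching Instances

In this section, we show that the scale $n^{1/\ell}\log n$ is optimal. We then examine the assumptions of Theorem 1 and give an application to graphs.

### 4.1 A Grid That Returns Each Pseudo-label

In this part, we build neighborhoods in which each input can recover its own pseudo-label from the others.

Let $g$ divide $D$, and split $[D]$ into $g$ equal groups. An element of $[D]\times\{\pm1\}$ belongs to the group of its first entry. The *grid* is $([D]\times\{\pm1\})^\ell$, and it has $N=(2D)^\ell$ points. For a point $x$, define

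$$
H_h(x)=\{x':x_h'=x_h\},\qquad
A(x)=\{x':x_h'\text{ and }x_h\text{ share a group for some }h\},
$$

and let

$$
w_x=(\ell-1)\mathbf 1_{A(x)}-\sum_{h=1}^\ell\mathbf 1_{H_h(x)}+\mathbf 1_{\{x\}}. \tag{10}
$$

**Lemma 5.** *The rows (10) form a symmetric demonstration matrix with a common odd row sum $K\le\ell^2N/g$. For uniform $z\in\{\pm1\}^N$,*

$$
\mathbb P(Wz=z)\ge N^{-2^\ell(\ell D+g^\ell)} .
$$

**Proof.** Each $H_h(x)$ is contained in $A(x)$, and only $x$ lies in all $\ell$ of these sets. This gives the zero diagonal and the range of the entries. Symmetry is immediate. The sizes of $A(x)$ and $H_h(x)$ are even and independent of $x$, and $|A(x)|\le\ell N/g$. This gives the claims about $K$.

View $z$ as $2^\ell$ independent arrays $z^\sigma$ on $[D]^\ell$, indexed by $\sigma\in\{\pm1\}^\ell$. The *profile* of an array lists its sums over the $\ell D$ sets that fix one coordinate and over the $g^\ell$ products of groups. Each sum takes at most $N$ values. Some profile $\pi$ therefore has probability at least $N^{-(\ell D+g^\ell)}$, and $-\pi$ has the same probability.

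With at least the stated probability, every $z^\sigma$ has profile $\sigma_1\cdots\sigma_\ell\,\pi$. Since $\ell\ge2$, these signs sum to zero even when one coordinate of $\sigma$ is fixed. Hence $z$ sums to zero on every $H_h(x)$ and every $A(x)$, and (10) gives $Wz=z$. ∎

For uniform $z$ and $\theta=0$, the identity $Wz=z$ means $\Delta=1$. Taking $g=1$ shows that the exponent in Theorem 1 has the optimal order.

### 4.2 Failure of Prompt Selection

In this part, we turn the grid into instances of Example 1.

**Proposition 2.** *Fix $\lambda\in(0,1)$, and let*

$$
d=\Big\lfloor\exp\big(2^\ell(\ell+1)(\lambda n)^{1/\ell}\log n\big)\Big\rfloor .
$$

*For each of the following statements, there are instances satisfying it with $b=n$, $K=O(n^{1-1/\ell^2})$, $a_\star=y\in\mathcal A$ and $\mathbb E\operatorname{Acc}(a_\star)\to1$.*

1. *The regret is at least $\lambda(1-p)-o(1)$.*
2. *If $\lambda>\beta$, then $\mathbb E\operatorname{Acc}(\hat a)\le(1+\beta\lambda)/2+o(1)$.*

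**Proof.** Take $D=g^\ell$, with $g$ the largest integer for which $N\le\lambda n$. Then $N=(\lambda-o(1))n$. By (10), the row sum satisfies $K\to\infty$ and $K=O(n^{1-1/\ell^2})$.

Place $N$ inputs on the grid. Among the remaining inputs, designate $K+1$ *anchors*. Every input off the grid uses $K$ anchors other than itself, each with weight one. Since $K$ is odd, there are no tied votes. The vote of $a_\star=y$ has mean $\beta K$ and variance at most $\ell K$, so $\mathbb E\operatorname{Acc}(a_\star)\to1$.

We draw the other $d-1$ prompts, called *decoys*, independently at random. It suffices to prove the bounds on average over this draw. In both cases, the decoys are uniform on the grid. The vectors $z^a=(a_j\tilde y_j)_j$ are then independent and uniform there. By Lemma 5, each satisfies $Wz^a=z^a$ on the grid with probability at least $(d+1)^{-1/2}$. With probability $1-o(1)$, some decoy therefore reproduces every pseudo-label on the grid.

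For statement 1, let all decoys equal $y$ off the grid. All prompts make the same predictions there. With probability $1-o(1)$, the selected prompt must then reproduce every pseudo-label on the grid. Its expected number of errors is at least $(1-p)N-o(n)$.

For statement 2, let the decoys be uniform on all inputs. The signs

$$
\psi_{a,i}=\tilde y_ih_a(i)=z_i^a\operatorname{sgn}(w_i\cdot z^a)
$$

of the decoys are jointly independent of $\varepsilon$. For the inputs that are neither grid points nor anchors, they are independent fair signs given the anchors. We have $\log d=o(n)$ and $K=o(n)$. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, the inputs off the grid contribute $o(1)$ to $\operatorname{Agr}(a)$ for every decoy.

The best decoy thus has $\operatorname{Agr}(a)=\lambda+o(1)$, whereas $\operatorname{Agr}(a_\star)=\beta+o(1)$ in probability. Hence a decoy is selected with probability $1-o(1)$. Finally, $\operatorname{Cor}(a)=n^{-1}\sum_i\varepsilon_i\psi_{a,i}$. Conditioning on the $\psi_{a,i}$ and repeating the union bound gives $\operatorname{Cor}(a)=\beta\operatorname{Agr}(a)+o(1)$ for all decoys simultaneously. This proves statement 2. ∎

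**Theorem 2.** *Fix $\ell\ge2$ and $p\in(1/2,1)$. Let $R_\ell(n,d)$ be the supremum of the regret in Example 1 with $b=n$, over all $K$, $W$, $y$ and families of at most $d$ prompts. For every sequence $d_n$,*

$$
R_\ell(n,d_n)\to0\quad\Longleftrightarrow\quad\log d_n=o\big(n^{1/\ell}\log n\big).
$$

*The same equivalence holds if the family is required to contain $a_\star=y$.*

**Proof.** Under the condition on $d_n$, Proposition 1 gives $\limsup_n R_\ell(n,d_n)\le t/(2\beta)$ for every $t\in(0,1]$. Otherwise, $\log d_n\ge\eta n^{1/\ell}\log n$ along a subsequence, for some $\eta>0$. Choose $\lambda\in(0,1)$ with $2^\ell(\ell+1)\lambda^{1/\ell}\le\eta$, and apply statement 1 of Proposition 2. ∎

**Remark 2.** The accuracy $(1+\beta\lambda)/2$ in statement 2 is below $p$, and it approaches $p^2+(1-p)^2$ as $\lambda\downarrow\beta$. For example, pseudo-labels that are 80% accurate can be refined to about 68%, although an available prompt has accuracy tending to 100%.

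For $\ell=2$, these neighborhoods arise from Euclidean nearest neighbor retrieval. Assign distance $1-2\eta$ to adjacent grid points and to pairs of anchors. Assign distance $1-\eta$ between each remaining input and its anchors, and distance $1$ to all other pairs. For small $\eta>0$, this perturbation of the regular simplex embeds in $\mathbb R^{n-1}$.

### 4.3 Ablation of the Assumptions

In this part, we show that dropping any of three features of Theorem 1 leaves at best a polynomial tail. Let $z$ be uniform and $\theta=0$.

**Direction of the deviation.** Let $n$ be even and let all off-diagonal weights equal one. With probability $\Theta(n^{-1/2})$, we have $\sum_jz_j=0$. Then $Wz=-z$ and $\Delta=-1$.

**Nonnegative weights.** If all off-diagonal weights equal $-1$, the same event gives $\Delta=1$.

**Bounded weights.** Let $8$ divide $n$, and put $w_{ij}=(i-j)^2-1\ge0$ for $i\ne j$. Every row of $W-I$ is a quadratic polynomial in $j$. Split $[n]$ into eight equal intervals, and in each record $(\sum z_j,\sum jz_j,\sum j^2z_j)$ using local indices. Some value $\pi$ of this triple has probability at least $n^{-6}$.

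With probability at least $n^{-48}$, the eight triples equal $\pi$ multiplied by Prouhet's signs $+,-,-,+,-,+,+,-$. These signs annihilate quadratic polynomials, so $Wz=z$. Thus $n^{49}$ random prompts contain, with high probability, one that reproduces all the pseudo-labels.

### 4.4 Counting Stable Colorings

Call a two-coloring of a graph *strictly stable* if every vertex has more neighbors of its own color than of the other color. These are the stable colorings of the random majority model of Zehmakan (2023). They are also the strict local minima of the cut size under single-vertex moves.

**Corollary 1.** *The maximum number of strictly stable colorings of a simple graph on $n$ vertices is $2^{n-\Theta(\sqrt n\log n)}$. The same holds for simple digraphs, using out-neighbors.*

**Proof.** Apply Theorem 1 to the adjacency matrix, with $\ell=2$, $\nu=1/2$ and $\theta=0$. Every strictly stable coloring has $\Delta=1$, which gives the upper bound.

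For the lower bound, use Lemma 5 with $\ell=2$, $g=1$ and the largest $D$ such that $N=4D^2\le n-2$. Every solution of $Wz=z$ is strictly stable on the grid. Make the remaining $O(\sqrt n)$ vertices a separate clique, colored with one color. This gives at least $2^NN^{-4(2D+1)}$ strictly stable colorings. ∎

In contrast, the complete graph of even order has $\Theta(2^n/\sqrt n)$ strict local *maxima* of the cut size.

## 5. Conclusion

In this paper, we determine how many prompts can be compared by agreement with pseudo-labels when the demonstrations are unrestricted. The critical scale of $\log d$ is $\sqrt n\log n$ for ordinary majority votes, and $n^{1/\ell}\log n$ for weights in $\{0,\dots,\ell-1\}$. The guarantee rests on an asymmetry: a leave-one-out majority vote can be badly pessimistic with polynomial probability, but it is far less often badly optimistic.

The results are asymptotic and concern one update with independent label noise. Our constants are not suitable for numerical use. The optimal dependence on the deviation $t$ in Theorem 1 and the leading constant in Corollary 1 remain open.

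## References

- J. Aracena, A. Richard, and L. Salinas. Number of fixed points and disjoint cycles in monotone Boolean networks. *SIAM J. Discrete Math.*, 2017.
- K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, 1989.
- F. K. Bell and P. Rowlinson. On the multiplicities of graph eigenvalues. *Bull. London Math. Soc.*, 35:401–408, 2003.
- I. Benjamini, G. Zakharov, and M. Zhukovskii. Majority dynamics on finite trees. arXiv:2507.04714, 2025.
- A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *JMLR*, 2018.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.
- P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.
- L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory*, 1979.
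- H. Du, Z. Liu, X. Li, and B. Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377, 2026.
- A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222, 2018.
- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.
- S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, 2004.
- C. Liao, Y. Zheng, and Z. Yang. Zero-label prompt selection. arXiv:2211.04668, 2022.
- W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 1978.
- M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.
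- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- A. N. Zehmakan. Random majority opinion diffusion: Stabilization time, absorbing states, and influential nodes. In *AAMAS*, 2023.
- Z.-Y. Zhang, J. Zhang, H. Yao, G. Niu, and M. Sugiyama. Unsupervised prompt learning with few-shot examples for answering objective questions. arXiv:2410.03124, 2024.
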